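\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,breaklinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tf}{\widehat{f}}

\title{A Density Increment Proof of Chang's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang's inequality bounds the level-one Fourier weight of a subset of the
Boolean cube in terms of its density.  We prove it, with the optimal
constant, by fixing one well-chosen bit to its majority value and applying
induction.  The proof needs no entropy, exponential moments, or Jensen's
inequality: it uses only that squares are nonnegative and that
$\ln(1+t) \ge t-t^2/2$ for $t \ge 0$.
\end{abstract}

\section{The lemma}

Throughout, $A$ is a nonempty subset of $\{\pm 1\}^n$ with density
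$\alpha=|A|/2^n$ and indicator function $f$.  The Fourier coefficients of $f$
are
\[
\tf(S) = \frac{1}{2^n} \sum_{x \in A} \chi_S(x) \, ,
\qquad \text{where } \chi_S(x) = \prod_{i \in S} x_i
\text{ and } S \subseteq \{1,\ldots,n\} \, .
\]
The coefficients $\tf(i)=\tf(\{i\})$ locate the centroid of $A$:
\[
m = \frac{1}{|A|} \sum_{x \in A} x
\qquad \text{has coordinates} \qquad
m_i = \frac{\tf(i)}{\alpha} \, .
\]
Chang's lemma~\cite{talagrand,chang} thus says that the centroid of a dense
set is close to the origin.  We prove it in the form given by Impagliazzo,
Moore, and Russell~\cite{imr}.

\begin{lemma}
\label{lem:chang}
Every nonempty $A \subseteq \{\pm 1\}^n$ satisfies
$\|m\|^2 \le 2\ln(1/\alpha)$.  Equivalently,
\[
\sum_{i=1}^n \tf(i)^2 \le 2 \alpha^2 \ln \frac{1}{\alpha} \, .
\]
\end{lemma}

\begin{proof}
We use induction on $n$.  The claim is trivial if $m=0$, and in particular if
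$n=0$.  Otherwise, flip coordinates so that every $m_i \ge 0$, and let
$A_i=\{x \in A : x_i=1\}$.

The function $g(x)=m \cdot (x-m)$ sums to zero over $A$, and differs from
$\sum_i m_i(1+x_i)$ by a constant.  Hence
\begin{equation}
\label{eq:square}
0 \le \sum_{x \in A} g(x)^2
= \sum_{x \in A} g(x) \sum_{i=1}^n m_i (1+x_i)
= 2 \sum_{i=1}^n m_i \sum_{x \in A_i} g(x) \, .
\end{equation}
So $g$ has a nonnegative sum over some $A_i$.  In other words, the centroid
$b$ of this $A_i$ satisfies
\begin{equation}
\label{eq:angle}
0 \le 2\, m \cdot (b-m) = \|b\|^2 - \|b-m\|^2 - \|m\|^2 \, .
\end{equation}
Put $t=m_i$.  Since $b_i=1$, we have $\|b-m\|^2 \ge (1-t)^2$.  The set $A_i$
has density $(1+t)\alpha$ in the $(n-1)$-dimensional cube $\{x_i=1\}$, so the
induction hypothesis bounds $\|b\|^2-1$, and~\eqref{eq:angle} gives
\[
\|m\|^2
\le 1 + 2 \ln \frac{1}{(1+t)\alpha} - (1-t)^2
\le 2 \ln \frac{1}{\alpha} \, .
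\]
The last step is
$\ln(1+t) = \int_0^t \frac{ds}{1+s} \ge \int_0^t (1-s)\,ds = t-t^2/2$.
\end{proof}

The earlier short proofs that we know have two ingredients: a convexity
inequality that separates the coordinates, and a two-point inequality that
balances the two values of a bit.  In~\cite{imr} these are the subadditivity
of entropy and a Taylor bound on the binary entropy function; Hambardzumyan
and Li~\cite{hl} replace the latter with Pinsker's inequality.  The folklore
subgaussian argument (compare~\cite{talagrand}
and~\cite[Section~5.4]{odonnell}) applies Jensen's inequality to
$\Exp_{x \in A} e^{m \cdot x}$, extends the sum to the whole cube, factors
it, and uses $\cosh t \le e^{t^2/2}$.  These arguments take fewer lines than
ours if their ingredients are granted.  Our simplification is to need neither
ingredient.  The sum of squares~\eqref{eq:square} finds a bit whose minority
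value can be thrown away, so there is nothing to balance, and no logarithm or
exponential is ever averaged.

The closest argument in form is Yu's induction~\cite[Proposition~1]{yu}, which
yields stronger bounds.  It keeps both halves of $A$, and combines them using
Minkowski's inequality and a two-variable inequality for their densities.
Carenini and Franchi~\cite{cf} prove a strengthening of Lemma~\ref{lem:span}
below by an iteration with relative entropy as its potential.  The density
increment method itself goes back to Roth~\cite{roth}, and to
Meshulam~\cite{meshulam} for hyperplanes.  Behind~\eqref{eq:square} is the
fact that conditioning on a bit moves the mean along a column of the
covariance matrix, which is familiar from correlation rounding~\cite{brs} and
localization schemes~\cite{ce}.  As far as we know, using it to select a single
majority restriction in a proof of Chang's inequality is new.

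\section{Variations}

Identify subsets of $\{1,\ldots,n\}$ with vectors in $\F_2^n$.  As
in~\cite{imr}, a change of basis turns Lemma~\ref{lem:chang} into a bound on
the dimension of the large spectrum.

\begin{lemma}
\label{lem:span}
If $0<\alpha<1$ and $\rho>0$, then the span of
$R=\{S : |\tf(S)|>\rho\alpha\}$ has dimension $d<2\rho^{-2}\ln(1/\alpha)$.
\end{lemma}

\begin{proof}
We may assume $d \ge 1$.  Choose a basis $S_1,\ldots,S_n$ of $\F_2^n$ whose
first $d$ vectors lie in $R$.  The map
$x \mapsto (\chi_{S_1}(x),\ldots,\chi_{S_n}(x))$ permutes the cube, and takes
$A$ to a set of density $\alpha$ whose centroid has coordinates
$\tf(S_j)/\alpha$.  Lemma~\ref{lem:chang} for this set gives
$d\rho^2<2\ln(1/\alpha)$.
\end{proof}

The constant $2$ in Lemma~\ref{lem:chang} cannot be lowered, as the standard
example of a Hamming ball shows.  Fix $s>0$ and take
$A=\{x : \sum_i x_i \ge s\sqrt{n}\}$ with $n \ge s^2$.  Then $\|m\| \ge s$,
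while the central limit theorem gives
\[
\lim_{n \to \infty} \alpha
= \frac{1}{\sqrt{2\pi}} \int_s^\infty e^{-u^2/2}\,du
\ge \frac{e^{-(s+1)^2/2}}{\sqrt{2\pi}} \, .
\]
Taking $s$ large, and then $n$ large, brings $\|m\|^2/\ln(1/\alpha)$
arbitrarily close to $2$.

Lastly, unrolling the induction gives a version of Lemma~\ref{lem:chang} with
no logarithm in its statement or its proof.

\begin{lemma}
\label{lem:chain}
Given a nonempty $A \subseteq \{\pm 1\}^n$, we can fix the $n$ bits in some
order, each to a value taken by at least half of the remaining points of $A$,
so that the following holds.  If the $j$th step keeps a fraction $(1+t_j)/2$
of the remaining points, then
\begin{equation}
\label{eq:chain}
\prod_{j=1}^n (1+t_j) = \frac{1}{\alpha}
\qquad \text{and} \qquad
\|m\|^2 \le \sum_{j=1}^n \left( 2t_j-t_j^2 \right) \, .
\end{equation}
\end{lemma}

\begin{proof}
Choose the first bit using~\eqref{eq:square}, and let $m'$ be $b$ with that
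coordinate deleted.  Then~\eqref{eq:angle} gives
\[
\|m\|^2 \le \|m'\|^2 + 1 - (1-t_1)^2 = \|m'\|^2 + 2t_1 - t_1^2 \, .
\]
If $m=0$, any bit satisfies this with $t_1=0$.  Repeat in the smaller cube
until no bits are left, and add the resulting inequalities.  The product
formula says that exactly one point of $A$ survives.
\end{proof}

\noindent
The bound in~\eqref{eq:chain} is exact for a subcube of codimension $k$.
There $k$ of the $t_j$ are $1$ and the others are $0$, so it reads $k \le k$,
whereas Lemma~\ref{lem:chang} reads $k \le (2\ln 2)\,k$.

\end{document}
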